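# On the superlinear convergence of variable metric algorithms without a Hessian at the minimum

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Variable metric algorithms with an angle test and a Wolfe line search are studied for uniformly convex functions with a Lipschitz continuous gradient. The gradient is assumed to have one-sided directional derivatives at the minimum, but no Hessian need exist there. The parameter of the angle test must lie below an explicit bound.

We apply a bounded secant update to an earlier iterate whose gradient is nearly parallel to the current one, and prove Q-superlinear convergence with unit steps. The number of stored points increases, but may do so arbitrarily slowly. After a correction based on function values, convergence is also $(n+1)$-step quadratic if the gradient consists of finitely many pieces with Lipschitz derivatives, and finite if these pieces are affine. The last two properties are also obtained with $O(n^2)$ storage.

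KEY WORDS & PHRASES: *Unconstrained minimization, variable metric methods, superlinear convergence, piecewise smooth functions.*

## 1. INTRODUCTION

This paper concerns the rate at which variable metric algorithms approach the minimum $\bar x$ of a differentiable function $F:\mathbb R^n\to\mathbb R$. Throughout, the gradient $g$ of $F$ satisfies

$$(g(x)-g(y))^T(x-y)\ge m\|x-y\|^2,\qquad \|g(x)-g(y)\|\le M\|x-y\| \tag{1.1}$$

for all $x,y$, where $0<m\le M$ and the norm is euclidean. An iteration of such an algorithm has three parts:

1. a direction is formed from the vector $-Hg$, where $H$ is a symmetric matrix;
2. a line search in this direction gives a step $\delta$ and a change $\gamma$ in the gradient;
3. $H$ is replaced by $H+U(H,\delta,\gamma)$, usually a matrix that maps $\gamma$ to $\delta$.

BUS [2] left the formula $U$ unspecified and required the cosine of the angle between the direction and $-g$ to be at least a constant $r$. His main result [2, theorem 4.2] gives superlinear convergence under three principal assumptions:

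- the Hessian is Lipschitz continuous;
- the matrices approach the inverse Hessian on the span of the late gradients;
- $r\le m/(3M)$.

He treated the second assumption for quadratic functions only.

For the classical formulas this second assumption is known to be unnecessary; see DENNIS & MORÉ [5], POWELL [16] and BYRD, NOCEDAL & YUAN [3]. Explicit rates for the BFGS method are given by JIN, JIANG & MOKHTARI [10]. These results require a Lipschitz or Hölder condition on the Hessian. GRIEWANK [7] obtained R-superlinear convergence when $g$ is strictly differentiable at $\bar x$. AN [1] recently proved Q-superlinear convergence of a BFGS iteration under a square-Dini condition on the Hessian. In all this work $F$ has a Hessian at $\bar x$, and differentiability at the solution is also used for superlinear convergence of Broyden's method in IP & KYPARISIS [8].

Penalty functions and augmented Lagrangians have in general no Hessian at a degenerate solution. The semismooth Newton method of QI & SUN [17] applies to them, but it needs generalized second derivatives. POTRA, QI & SUN [15] give secant methods for semismooth equations in one variable and for systems with a known structure.

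Our goal is to remove the first two assumptions of Bus together, using only values of $F$ and $g$. In their place we assume that

$$P(h)=\lim_{t\downarrow0}\frac{g(\bar x+th)}{t}\quad\text{exists for every }h\in\mathbb R^n. \tag{1.2}$$

The map $P$ need not be linear. The third assumption is relaxed to

$$r<\bar r=\frac{2\sqrt{mM}}{m+M}. \tag{1.3}$$

We keep the angle test of Bus, add a sufficient decrease test to his line search, and change the data from which the matrix is computed. Under (1.1)–(1.3) we prove the following.

- If a bounded secant update is applied to a suitably chosen earlier iterate, convergence is Q-superlinear, and eventually each iteration costs one evaluation of $F$ and $g$ (theorem 5.2). The storage grows, but as slowly as one wishes.
- If the remainder in (1.2) is of order $t^\beta$, a correction of these steps also gives order $1+\beta$ per $n+1$ iterations (theorem 5.3).
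- This $(n+1)$-step order can be obtained with $O(n^2)$ storage, if one gives up the one-step statement (theorem 5.4).

We know of no earlier superlinear convergence theorem for a variable metric algorithm under (1.1) and (1.2) alone.

Two old ideas are used. The first is that of parallel tangents, from SHAH, BUEHLER & KEMPTHORNE [18]: if the level sets are homothetic about the minimum, two points with equally directed gradients lie on a line through it. The second is Euler's identity, which JACOBSON & OKSMAN [9] used to minimize homogeneous functions by solving linear equations. A related superlinear method, for sharp nonsmooth functions with known minimum value, is due to CHARISOPOULOS & DAVIS [4]. What we add is a choice of iterates that makes these ideas effective without any assumption on the generated sequence.

Section 2 contains estimates for the function, and section 3 defines the algorithms. In section 4 we give conditions for superlinear convergence, and in section 5 we construct updating rules that satisfy them. Section 6 shows that the usual choice of $(\delta,\gamma)$ is not sufficient and that (1.2) cannot simply be omitted.

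## 2. PRELIMINARY RESULTS

We write $\bar F=F(\bar x)$ and $\Lambda=\sqrt{M/m}$.

LEMMA 2.1. *Let $\delta=x'-x$, $\gamma=g(x')-g(x)$ and $e=x-\bar x$. Then*

$$m\|\delta\|\le\|\gamma\|\le M\|\delta\|,\qquad \delta^T\gamma\ge\bar r\,\|\delta\|\,\|\gamma\|, \tag{2.1}$$

$$\tfrac12m\|e\|^2\le F(x)-\bar F\le\min\Big(\tfrac12M\|e\|^2,\ \frac{\|g(x)\|^2}{2m}\Big). \tag{2.2}$$

PROOF. By NESTEROV [13, theorem 2.1.12], we have $(m+M)\,\delta^T\gamma\ge mM\|\delta\|^2+\|\gamma\|^2$. The right hand side is at least $2\sqrt{mM}\,\|\delta\|\,\|\gamma\|$. The other inequalities are standard consequences of (1.1). □

From here to the end of section 5 we assume (1.2), and we define

$$\omega(t)=\sup_{0<\|h\|\le t}\frac{\|g(\bar x+h)-P(h)\|}{\|h\|}. \tag{2.3}$$

LEMMA 2.2. *We have $P(th)=tP(h)$ for $t\ge0$, and*

$$m\|h-h'\|\le\|P(h)-P(h')\|\le M\|h-h'\|. \tag{2.4}$$

*The function $\omega$ is bounded and nondecreasing, and $\omega(t)\to0$ as $t\downarrow0$.*

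PROOF. Homogeneity follows from (1.2). The maps $h\mapsto g(\bar x+th)/t$ satisfy (2.4), so their limit does too, and $\omega\le2M$. They have a common Lipschitz constant, so they converge uniformly on the unit sphere. □

Condition (1.2) holds whenever $F$ has a Hessian at $\bar x$, with no restriction on a modulus of continuity.

It also holds if, near $\bar x$, the gradient agrees at each point with one of $N$ maps $g^i$ that have Lipschitz derivatives. We then call $F$ *piecewise smooth*, and *piecewise quadratic* if the $g^i$ are affine. To see this, note that only maps with $g^i(\bar x)=0$ occur near $\bar x$. For $\|h\|=1$ and small $t$, the continuous curve $g(\bar x+sh)/s$, $0<s\le t$, therefore lies in the union of at most $N$ balls with centres $Dg^i(\bar x)h$ and radius $Lt$, for a constant $L$. Its diameter is at most $2NLt$. Hence (1.2) holds and $\omega(t)=O(t)$. For piecewise quadratic functions $L=0$, so that $\omega(t)=0$ for small $t$.

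The next two lemmas express the two ideas mentioned in the introduction.

LEMMA 2.3. *Let $x$ and $x'$ have gradients $g$ and $g'$ with $\|g'\|\ge2\|g\|>0$. Put $u=g/\|g\|$ and $u'=g'/\|g'\|$. If $H(g'-g)=x'-x$, then*

$$\|Hg-(x-\bar x)\|\le2\|g\|\Big[\Big(\|H\|+\frac1m\Big)\|u'-u\|+\frac2{m^2}\,\omega\Big(\frac{\|g'\|}m\Big)\Big]. \tag{2.5}$$

PROOF. Put $e=x-\bar x$, $e'=x'-\bar x$ and $\mu=\|g'\|/\|g\|$. Then $g'-\mu g=\|g'\|(u'-u)$. Both $\|e'\|$ and $\mu\|e\|$ are at most $\|g'\|/m$. By lemma 2.2,

$$m\|e'-\mu e\|\le\|P(e')-\mu P(e)\|\le\|g'\|\,\|u'-u\|+\frac{2\|g'\|}m\,\omega\Big(\frac{\|g'\|}m\Big).$$

The equation $H(g'-g)=e'-e$ can be written as

$$(\mu-1)(Hg-e)=(e'-\mu e)-H(g'-\mu g).$$

Since $\|g'\|/(\mu-1)\le2\|g\|$, we obtain (2.5). □

LEMMA 2.4. *Let $e=x-\bar x$ and $R(x)=F(x)-\bar F-\tfrac12g(x)^Te$. Then*

$$|R(x)|\le\omega(\|e\|)\,\|e\|^2. \tag{2.6}$$

PROOF. We have $R(x)=\int_0^1\big(g(\bar x+te)-tg(x)\big)^Te\,dt$. Comparing both gradient terms with $P(te)=tP(e)$ bounds the integrand by $2t\,\omega(\|e\|)\|e\|^2$ in absolute value. □

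## 3. A CLASS OF VARIABLE METRIC ALGORITHMS

We write $g_k=g(x_k)$, $e_k=x_k-\bar x$, $\delta_k=x_{k+1}-x_k$ and $\gamma_k=g_{k+1}-g_k$.

**Algorithm A**

A0. (Initialisation) Choose $x_0$ and constants $0<r<1$, $0<c_1<\frac12$ and $c_1<c_2<1$. Perform the following steps for $k=0,1,2,\ldots$, stopping if $g_k=0$.

A1. (Direction) Choose a symmetric matrix $H_k$ and form the *trial step* $p_k=-H_kg_k$. If $p_k=0$, set $d_k=-g_k$. Otherwise:

- if $-g_k^Tp_k\ge r\|g_k\|\|p_k\|$, set $d_k=p_k$;
- if $g_k^Tp_k\ge r\|g_k\|\|p_k\|$, set $d_k=-p_k$;
- in the remaining case set $d_k=p_k-\lambda_kg_k$, with $\lambda_k>0$ such that $-g_k^Td_k=r\|g_k\|\|d_k\|$.

A2. (Line search) Find $\alpha_k>0$ such that

$$F(x_k+\alpha_kd_k)\le F(x_k)+c_1\alpha_kg_k^Td_k,\qquad |g(x_k+\alpha_kd_k)^Td_k|\le c_2|g_k^Td_k|. \tag{3.1}$$

Take $\alpha_k=1$ whenever this value satisfies (3.1).

A3. (New point) Set $x_{k+1}=x_k+\alpha_kd_k$.

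The number $\lambda_k$ exists by continuity, and (3.1) are the conditions of WOLFE [19] in their strong form, which can always be met.

Step A1 is that of [2]. Its clause on the boundedness of $\|H_k\|$ is left out, as it is in the procedure printed there. The second test in (3.1) is also that of [2], with $c_2^2=1-c$.

The first test replaces $F(x_{k+1})\le F(x_k)$, which does not guarantee progress. For example, let $F(x)=Mx^2/2$ for $x<0$ and $F(x)=mx^2/2$ for $x\ge0$. The step from $-M^{-1/2}$ to $m^{-1/2}$ leaves $F$ unchanged, yet passes the second test if $m/M\le c_2^2$.

Prescribing $H_k$ amounts to prescribing $p_k$. Indeed, let $H$ be symmetric, $g\neq0$ and $v=-p-Hg$. Then the correction

$$\frac{vg^T+gv^T}{\|g\|^2}-\frac{(v^Tg)\,gg^T}{\|g\|^4},$$

of rank at most two, turns $H$ into a symmetric matrix that maps $g$ to $-p$. We shall use whichever description is shorter.

The following standard result holds for every choice of the matrices.

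THEOREM 3.1. *There are constants $0<q<1$ and $a>0$, depending only on $m,M,r,c_1,c_2$, such that*

$$\|e_l\|\le\Lambda q^{\,l-k}\|e_k\|\quad(l\ge k),\qquad\|\gamma_k\|\ge a\|e_k\|. \tag{3.2}$$

PROOF. By A1 and (3.1),

$$\gamma_k^T\delta_k\ge-(1-c_2)g_k^T\delta_k\ge(1-c_2)r\|g_k\|\|\delta_k\|.$$

Hence $M\|\delta_k\|\ge\|\gamma_k\|\ge(1-c_2)r\|g_k\|$, and we may take $a=(1-c_2)rm$. Moreover, by (2.2),

$$F(x_k)-F(x_{k+1})\ge c_1r\|g_k\|\|\delta_k\|\ge2c_1(1-c_2)r^2\frac mM\,\big(F(x_k)-\bar F\big).$$

Put $q^2=1-2c_1(1-c_2)r^2m/M$ and apply (2.2) once more. □

Below, $C$ denotes positive constants that may depend on the function and on the run, but not on the iteration index.

## 4. CONDITIONS FOR SUPERLINEAR CONVERGENCE

We first show that an accurate trial step passes all tests. For semismooth gradients, an acceptance result of this kind is due to FACCHINEI [6].

LEMMA 4.1. *Let $r<\bar r$. There are $\rho>0$ and $t_*>0$ such that*

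$$\|e_k\|\le t_*,\qquad\|e_k+p_k\|\le\rho\|e_k\| \tag{4.1}$$

*imply $d_k=p_k$ and $\alpha_k=1$.*

PROOF. We omit the index $k$ and take $\rho<\bar r$, so that $p\ne0$. By (2.1),

$$-g^Tp\ge(\bar r-\rho)\|g\|\|e\|\ge\frac{\bar r-\rho}{1+\rho}\,\|g\|\|p\|.$$

Thus $d=p$ if $\rho$ is small.

Next, $|g^Tp+g^Te|\le M\rho\|e\|^2$ and $g^Te\ge m\|e\|^2$. For small $\rho$ it follows that

$$|g(x+p)^Tp|\le M\rho(1+\rho)\|e\|^2\le c_2(m-M\rho)\|e\|^2\le c_2|g^Tp|.$$

Finally, (2.2) and lemma 2.4 give

$$F(x+p)-F(x)-c_1g^Tp\le\Big(\tfrac12M\rho^2+c_1M\rho+\omega(t_*)-(\tfrac12-c_1)m\Big)\|e\|^2.$$

This is negative if $\rho$ and $t_*$ are small. □

THEOREM 4.2. *Let $F$ satisfy (1.1) and (1.2), let $r<\bar r$, and suppose that algorithm A does not stop. Then*

$$\|P(H_kg_k)-g_k\|/\|g_k\|\to0 \tag{4.2}$$

*holds if and only if $d_k=p_k$ and $\alpha_k=1$ for all large $k$ and $\|e_{k+1}\|/\|e_k\|\to0$.*

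PROOF. By theorem 3.1 we have $e_k\to0$, so that $g_k=P(e_k)+o(\|e_k\|)$. By (2.1) and (2.4), condition (4.2) is therefore equivalent to

$$\|e_k+p_k\|/\|e_k\|\to0. \tag{4.3}$$

If (4.3) holds, lemma 4.1 gives $d_k=p_k$, $\alpha_k=1$ and $e_{k+1}=e_k+p_k$ for large $k$. The converse is immediate. □

Condition (4.2) is of the type introduced in [5]. Under the assumptions of Bus, $P$ is the Hessian at $\bar x$, and his condition on the matrices, applied to the vector $g_k$, gives (4.2). Also $m/(3M)<\bar r$. So theorem 4.2 contains his theorem, apart from the change in the line search. The real task is to enforce (4.2), which we do in section 5.

For estimates of the order we need one more lemma. Define

$$\varphi_j(z)=F(x_j)+\tfrac12g_j^T(z-x_j),\qquad D_k=\Big|\det\Big(\frac{\gamma_k}{\|\gamma_k\|},\ldots,\frac{\gamma_{k+n-1}}{\|\gamma_{k+n-1}\|}\Big)\Big|.$$

If $D_k>0$, the linear equations

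$$\varphi_k(z)=\varphi_{k+1}(z)=\cdots=\varphi_{k+n}(z) \tag{4.4}$$

have a unique solution $z_k$. These are the equations of [9] for degree two, with the unknown minimum value eliminated.

LEMMA 4.3. *If $D_k>0$, then*

$$\|z_k-\bar x\|\le CD_k^{-1}\,\omega(\Lambda\|e_k\|)\,\|e_k\|. \tag{4.5}$$

PROOF. We have $\varphi_j(\bar x)=\bar F+R(x_j)$, and $\varphi_{j+1}-\varphi_j$ is affine with gradient $\frac12\gamma_j$. Therefore

$$\tfrac12\gamma_j^T(z_k-\bar x)=R(x_j)-R(x_{j+1}),\qquad k\le j<k+n.$$

By (2.6) and (3.2), the right hand side is at most $(1+\Lambda^2)\,\omega(\Lambda\|e_k\|)\|e_j\|^2$ in absolute value. Divide by $\|\gamma_j\|\ge a\|e_j\|$ and use $\|e_j\|\le\Lambda\|e_k\|$. This gives

$$\Big|\frac{\gamma_j^T}{\|\gamma_j\|}(z_k-\bar x)\Big|\le C\,\omega(\Lambda\|e_k\|)\,\|e_k\|.$$

By Hadamard's inequality, the cofactors of a matrix with unit rows are at most $1$ in absolute value. Hence the entries of the inverse of this system are bounded by $D_k^{-1}$. □

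## 5. SOME PARTICULAR UPDATING RULES

Our first rule differs from the usual ones in the pair of points to which the updating formula is applied. Write $u_k=g_k/\|g_k\|$.

**Rule T** (parallel tangents)

T1. (Storage) Fix integers $1\le k_1<k_2<\cdots$ and keep lists $J_1,J_2,\ldots$, initially empty. At the end of iteration $k$, for each $\ell$ with $k_\ell\le k$, append $k$ to $J_\ell$ if $\|u_k-u_j\|>1/\ell$ for all $j\in J_\ell$. The pair $(x_j,g_j)$ is stored for every listed index $j$. Further iterates with $j\geq1$ may be stored as well.

T2. (Choice of a point) Among the stored indices $j<k$ with $\|g_j\|\ge2\|g_k\|$, let $j(k)$ minimize

$$\|u_j-u_k\|+1/j.$$

Denote the minimum by $\sigma_k$.

T3. (Update) Choose a symmetric matrix $\tilde H_k$ with

$$\tilde H_k\,(g_{j(k)}-g_k)=x_{j(k)}-x_k, \tag{5.1}$$

in such a way that $\sup_k\|\tilde H_k\|<\infty$. If T2 has no candidate, put $\tilde H_k=I$ and $\sigma_k=1$. Write $b_k=-\tilde H_kg_k$ and take $p_k=b_k$.

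The requirements of T3 are met by

$$\tilde H_k=K_k+U(K_k,\delta,\gamma),\qquad\delta=x_{j(k)}-x_k,\quad\gamma=g_{j(k)}-g_k.$$

Here $U$ is the DFP formula, the BFGS formula or any convex combination of the two, and $K_k$ is any bounded sequence of positive definite matrices. Indeed, the DFP and BFGS matrices are

$$K-\frac{K\gamma\gamma^TK}{\gamma^TK\gamma}+\frac{\delta\delta^T}{\delta^T\gamma},\qquad\Big(I-\frac{\delta\gamma^T}{\delta^T\gamma}\Big)K\Big(I-\frac{\gamma\delta^T}{\delta^T\gamma}\Big)+\frac{\delta\delta^T}{\delta^T\gamma}.$$

By (1.1) and (2.1), both have norm at most $(1+1/\bar r)^2\|K\|+1/m$. For $K_k$ one may take the preceding matrix, or the matrix of the ordinary BFGS recursion, replaced by $I$ whenever its norm exceeds a fixed bound.

The balls of radius $1/(2\ell)$ about the points $u_j$, $j\in J_\ell$, are disjoint. Comparing volumes gives

$$|J_\ell|\le(2\ell+1)^n. \tag{5.2}$$

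Let $N_k$ be any nondecreasing unbounded sequence of nonnegative integers. If the $k_\ell$ are chosen so that $N_{k_\ell}\ge\sum_{i\le\ell}(2i+1)^n$, then at most $N_k$ indices are listed at iteration $k$. In this sense the storage may grow arbitrarily slowly.

LEMMA 5.1. *Consider an infinite run of algorithm A with arbitrary trial steps, along which $\sigma_k$ and $b_k$ are computed by T1–T3. Then T2 has a candidate for all large $k$, $\sigma_k\to0$, $j(k)\to\infty$, and for large $k$*

$$\|e_k+b_k\|\le C\Big(\sigma_k+\omega\big(\|g_{j(k)}\|/m\big)\Big)\|e_k\|=o(\|e_k\|). \tag{5.3}$$

PROOF. Fix $\ell$. By (5.2), the list $J_\ell$ does not change after some iteration. For every large $k$ there is therefore a $j\in J_\ell$ with $\|u_j-u_k\|\le1/\ell$, and $j\ge k_\ell\ge\ell$.

The list is finite and $g_k\to0$. Hence $\|g_j\|\ge2\|g_k\|$ for all $j\in J_\ell$ once $k$ is large. It follows that $\sigma_k\le2/\ell$ for large $k$.

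As $\ell$ is arbitrary, $\sigma_k\to0$. Since $1/j(k)\le\sigma_k$, we have $j(k)\to\infty$, and so $g_{j(k)}\to0$. Lemma 2.3, with (5.1) and the bound on $\|\tilde H_k\|$, now gives (5.3). □

We can now state the main theorem.

THEOREM 5.2. *Let $F$ satisfy (1.1) and (1.2), and let $r<\bar r$. Run algorithm A from any starting point with rule T or, more generally, with any trial steps such that*

$$\|p_k-b_k\|\le\sqrt{\sigma_k}\,\|b_k\|. \tag{5.4}$$

*Then either the algorithm stops at $\bar x$, or $d_k=p_k$ and $\alpha_k=1$ for all large $k$ and*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-\bar x\|}{\|x_k-\bar x\|}=0.$$

PROOF. In an infinite run, lemma 5.1 gives $\|e_k+b_k\|=o(\|e_k\|)$ and $\sigma_k\to0$. With (5.4) this yields (4.3), and theorem 4.2 applies. □

The freedom in (5.4) can be used to raise the order. We perturb the steps so that the next gradients become linearly independent, and then use lemma 4.3. The iterations are grouped into cycles $k,k+1,\ldots,k+n$, where $k$ is a multiple of $n+1$.

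**Rule TE** (parallel tangents and Euler's identity)

Compute $\sigma_j$ and $b_j$ by T1–T3, and put $\tau_j=\sqrt{\sigma_j}$.

TE1. For $k\le j\le k+n-2$, choose a unit vector $w_j$ orthogonal to $g_k,\ldots,g_j$, and take $p_j=b_j+\tau_j\|b_j\|w_j$.

TE2. For $j=k+n-1$, take $p_j=b_j$.

TE3. For $j=k+n$, take $p_j=z_k-x_j$ if $D_k>0$ and $\|z_k-x_j-b_j\|\le\tau_j\|b_j\|$. Otherwise take $p_j=b_j$.

THEOREM 5.3. *Let $F$ satisfy (1.1) and (1.2), and let $r<\bar r$. Then the conclusion of theorem 5.2 holds for rule TE. If moreover $\omega(t)=O(1/\log(1/t))$ as $t\downarrow0$, then in an infinite run*

$$\|e_{k+n+1}\|\le C\,\omega(\Lambda\|e_k\|)\,\|e_k\| \tag{5.5}$$

*for all large multiples $k$ of $n+1$. In particular:*

(a) *if $\omega(t)=O(t^\beta)$ with $\beta>0$, the R-order is at least $(1+\beta)^{1/(n+1)}$;*

(b) *if $F$ is piecewise smooth, then $\|e_{k+n+1}\|\le C\|e_k\|^2$ for these $k$;*

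(c) *if $F$ is piecewise quadratic, the algorithm stops at $\bar x$ after finitely many iterations.*

PROOF. The rule satisfies (5.4), so theorem 5.2 applies. Consider an infinite run. For large $j$ we have $e_{j+1}=e_j+p_j$. Also $\|g_{j+1}\|/\|g_j\|\to0$ and $\|b_j\|/\|e_j\|\to1$.

By (3.2) and the assumption on $\omega$, we have $\omega(\|g_i\|/m)\le C/i$ for large $i$. Since $1/j(k)\le\sigma_k$, estimate (5.3) becomes

$$\|e_j+b_j\|\le C\tau_j^2\|b_j\|. \tag{5.6}$$

We first bound $D_k$ from below. For the indices $j$ of TE1, (5.6) gives

$$e_{j+1}=\tau_j\|b_j\|\,\big(w_j+O(\tau_j)\big).$$

By (2.1), $u_{j+1}^Te_{j+1}\ge\bar r\|e_{j+1}\|$, and so $u_{j+1}^Tw_j\ge\bar r-o(1)$. As $w_j$ is orthogonal to $u_k,\ldots,u_j$, the distance from $u_{j+1}$ to the span of these vectors is at least $\bar r-o(1)$. Hence

$$|\det(u_k,\ldots,u_{k+n-1})|\ge\bar r^{\,n-1}-o(1).$$

Since $\gamma_j/\|\gamma_j\|+u_j\to0$, we obtain $D_k\ge\frac12\bar r^{\,n-1}$ for large $k$.

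Now let $j=k+n$. If TE3 selects $z_k$, then $x_{j+1}=z_k$. If it does not, then $e_{j+1}=e_j+b_j$ and $\|z_k-x_j-b_j\|>\tau_j\|b_j\|$. In that case (5.6) gives, for large $k$,

$$\|z_k-\bar x\|\ge\tau_j\|b_j\|-\|e_j+b_j\|\ge\|e_j+b_j\|=\|e_{j+1}\|.$$

In both cases $\|e_{k+n+1}\|\le\|z_k-\bar x\|$, and lemma 4.3 proves (5.5).

Statement (a) follows by iterating (5.5) and using (3.2) within the cycles. Statements (b) and (c) follow from the bounds on $\omega$ in section 2. In case (c), an infinite run would have $e_{k+n+1}=0$, which is a contradiction. □

REMARK. For theorems 5.2 and 5.3 no knowledge of $m$ and $M$ is needed. Replace $r$ in A1 by numbers $r_k\in(0,1)$ with $r_k\to0$ and $\sum r_k^2=\infty$. The proof of theorem 3.1 still gives $e_k\to0$, which is all that lemma 5.1 uses. Lemma 4.1 applies as soon as $r_k\le\bar r/2$, so theorem 5.2 remains true. Its conclusion restores (3.2) for large indices, and theorem 5.3 follows as before.

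Our last rule stores only the current cycle. Its matrices are those of the projected gradient method described by PEARSON [14].

**Rule E** (Euler's identity, fixed storage)

E1. At the start of a cycle put $H_k=I$. For $k\le j<k+n$ take $p_j=-H_jg_j$ or, if this vector vanishes, any nonzero vector in the range of $H_j$. For $j<k+n-1$ put

$$H_{j+1}=H_j-\frac{H_j\gamma_j\gamma_j^TH_j}{\gamma_j^TH_j\gamma_j}.$$

E2. Take $p_{k+n}=z_k-x_{k+n}$.

THEOREM 5.4. *Let $F$ satisfy (1.1) and (1.2), and let $r<\bar r$. Then rule E is well defined and needs $O(n^2)$ storage. In an infinite run, (5.5) holds for all large multiples $k$ of $n+1$, without any further condition on $\omega$. Thus convergence is R-superlinear, and statements (a), (b) and (c) of theorem 5.3 hold.*

PROOF. We show by induction within a cycle that $H_j$ is the orthogonal projector onto the complement of the span of $\gamma_k,\ldots,\gamma_{j-1}$, and that

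$$\|H_j\gamma_j\|\ge\kappa\|\gamma_j\|,\qquad\kappa=\sin(\arcsin\bar r-\arcsin r)>0. \tag{5.7}$$

Suppose that $H_j$ is this projector, where $j<k+n$. Its range is not trivial, $p_j$ is a nonzero vector in it, and $g_j^Tp_j\le0$.

Either $d_j=p_j$, or $d_j$ lies in the plane sector between $p_j$ and $-g_j$ and makes the angle $\arccos r$ with $-g_j$. In both cases the angle between $d_j$ and $p_j$ is at most $\pi/2-\arccos r=\arcsin r$.

By (2.1), the angle between $\gamma_j$ and $d_j$ is at most $\arccos\bar r$. Consequently

$$\gamma_j^Tp_j\ge\cos(\arccos\bar r+\arcsin r)\,\|\gamma_j\|\|p_j\|=\kappa\|\gamma_j\|\|p_j\|.$$

Since $p_j=H_jp_j$, this proves (5.7). The update is therefore defined and gives the next projector.

It follows that

$$D_k=\prod_{j=k}^{k+n-1}\frac{\|H_j\gamma_j\|}{\|\gamma_j\|}\ge\kappa^n,$$

so $z_k$ exists. Let $k$ be so large that $\|e_{k+n}\|\le t_*$. If $\|z_k-\bar x\|\le\rho\|e_{k+n}\|$, then lemma 4.1 gives $x_{k+n+1}=z_k$. Otherwise, by (3.2),

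$$\|e_{k+n+1}\|\le\Lambda\|e_{k+n}\|\le\Lambda\rho^{-1}\|z_k-\bar x\|.$$

In both cases lemma 4.3 gives (5.5). The remaining assertions follow from (5.5), (3.2) and $\omega(t)\to0$. □

## 6. TWO COUNTEREXAMPLES

The first example shows that theorem 5.2 fails, for every secant formula, if the preceding iterate is used in place of $x_{j(k)}$. The multi-step behaviour of the secant method at a kink is studied in [15].

THEOREM 6.1. *For any constants in A0, there is a piecewise smooth function of one variable, satisfying (1.1), with the following property. If $H_k\gamma_{k-1}=\delta_{k-1}$ for all $k\ge1$, and $x_0,x_1\ne\bar x$, then algorithm A neither stops nor converges Q-superlinearly. The ratio $M/m$ may be arbitrarily close to $1$.*

PROOF. Let $0<\eta\le\min(c_2/2,\ \frac12-c_1)$, and define $g(x)=xs(x)$, where

$$s(x)=1+\frac\eta{1+|x|}\quad(x\le0),\qquad s(x)=1+\eta+\frac\eta{1+|x|}\quad(x>0).$$

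Then $\bar x=0$, and (1.1) holds with $m=1$ and $M=1+2\eta$.

For $k\ge1$ we have $1/M\le H_k\le1$. Hence $d_k=p_k$, and

$$|g(x_k+p_k)|\le2\eta|g_k|,\qquad F(x_k+p_k)-F(x_k)\le(\tfrac12-\eta)\,g_kp_k.$$

So $\alpha_k=1$, which means that

$$x_{k+1}=x_kx_{k-1}\,\frac{s(x_k)-s(x_{k-1})}{g_k-g_{k-1}}. \tag{6.1}$$

The function $s$ is injective, so no iterate vanishes. It increases on the negative axis and decreases on the positive axis. By (6.1), two successive iterates of one sign are therefore followed by one of the other sign.

Thus $x_kx_{k-1}<0$ for infinitely many $k$. Along these indices $|s(x_k)-s(x_{k-1})|\to\eta$, while $|g_k-g_{k-1}|\le M(1+\Lambda)|x_{k-1}|$ by (3.2). Hence

$$\limsup_{k\to\infty}\frac{|x_{k+1}|}{|x_k|}\ge\frac\eta{M(1+\Lambda)}>0.\qquad\square$$

The second example shows that (1.1) alone is not enough for any deterministic method. The argument is a resisting oracle of the kind used by NEMIROVSKI & YUDIN [12], and is included for completeness.

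THEOREM 6.2. *Let $0<\varepsilon<1$, and consider any deterministic method that chooses $x_k\in\mathbb R$ from the values of $F$ and $g$ at $x_0,\ldots,x_{k-1}$. There are a function satisfying (1.1) with $m=1-\varepsilon$ and $M=1+\varepsilon$, and a number $\eta>0$, such that $|x_k-\bar x|\ge\eta^{k+1}$ for all $k$.*

PROOF. Let $\psi$ be a smooth function with support in $(-1,1)$ and $\psi(t)=t$ for $|t|\le\frac12$. Choose $0<\eta\le\frac16$ with $2\eta\max|\psi''|\le\varepsilon$. Put $F_0(x)=x^2/2$, $a_0=0$ and $I_k=[a_k-\eta^k,a_k+\eta^k]$.

Suppose that $F_k$ equals $(x-a_k)^2/2$ plus a constant on $I_k$. Given $x_k$, choose $\nu_k=\pm1$ with $\nu_k(x_k-a_k)\le0$, and define

$$a_{k+1}=a_k+2\nu_k\eta^{k+1},\qquad F_{k+1}(x)=F_k(x)-2\nu_k\eta^{2k+1}\,\psi\big((x-a_k)/\eta^k\big).$$

Supply the method with the values of $F_{k+1}$ and $F_{k+1}'$ at $x_k$.

The interval $I_{k+1}$ lies in the middle half of $I_k$, where $F_{k+1}$ equals $(x-a_{k+1})^2/2$ plus a constant. The distance from $x_k$ to $I_{k+1}$ is at least $\eta^{k+1}$. All later changes occur inside $I_{k+1}$, so they do not affect the values supplied. By induction, $|F_k''-1|\le\varepsilon$ everywhere.

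The functions $F_k$ and their derivatives converge uniformly. The limit satisfies (1.1), and its minimum $\lim a_k$ lies in every $I_k$. □

## 7. DISCUSSION

Within the framework of Bus, superlinear convergence does not depend on the existence of a Hessian at the minimum. For uniformly convex functions with a Lipschitz gradient and $r<\bar r$, one-sided directional derivatives of the gradient at that single point are sufficient, provided the matrix is computed from suitable data. The angle test has two roles here. It secures convergence, which the DFP method with a Wolfe line search can lack even for uniformly convex functions (LIU, WANG, WEN, YUAN & ZHANG [11]). In rule E, the same inequality $r<\bar r$ that admits the final step also keeps the gradient differences independent.

The positive results of section 5 concern the modified rules, and theorem 6.1 shows that the one-step result does not extend to the unmodified secant formulas. The estimates are asymptotic. Our bounds on the lists and on $D_k^{-1}$ are exponential in $n$, and no numerical experiments have been made. We do not claim that the order in theorems 5.3 and 5.4 is optimal. We also leave open whether the conclusion of theorem 5.2 can be reached with a bounded number of stored points.
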